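\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\E}{\mathbb E}
\newcommand{\V}{\bm V}\newcommand{\U}{\bm U}\newcommand{\X}{\bm X}
\newcommand{\cT}{\mathcal T}\newcommand{\Kg}{K_{\mathrm{gen}}}
\newcommand{\rank}{\operatorname{rank}}\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\title{Cyclic Latent States from Few Sensors:\\ Identification without Calibration and the\\ Minimal Number of Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
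\begin{document}\maketitle

\begin{abstract}
A linear feedback system with $d$ latent variables is observed through $p$ unknown sensors and excited by $q$
probes. Dadgostari and Nazemi identify it from $d-1$ or $d$ single-target interventions, provided that the
sensors have full column rank and the probes are calibrated and span the latent space. Thus $p,q\ge d$. We remove
the calibration and both rank conditions, and determine what their removal costs.
With at most $s$ targets per intervention, identification from mean responses is possible exactly when $s\ge2$
and $p+q\ge3$. The minimal number of environments is then, up to absolute constants,
\[
\frac{d^2}{\min(p,s)\min(q,s)}+\frac{(d/s)\log d}{\log(2d/s)} .
\]
One fixed design works for every interaction matrix whose interventions are well posed, and for almost all sensors
and probes. Hidden confounding is allowed. When $p+q\le s$ and $p+q=o(d)$, the first term has leading constant
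one; for fixed $p=q$ we prove this for generic interactions and growing $s$. Probes can also be omitted entirely.
Two sensors and exactly $d(d+1)/2$ knockouts then suffice and are necessary, and the estimator has a closed form
and a dimension-explicit error bound.
\end{abstract}

\section{Introduction}
\paragraph{Motivation and setting.}
Markets, grids and regulatory networks often have many more interacting variables than measurements. In the
linear Equilibrium Causal Game of \citet{DN}, the state solves $\V=B\V+\U$ and is observed through an unknown
matrix $H$. Their main identification result (Theorem~16) recovers $(H,B)$ from the aligned response maps
$H(I-B^{(e)})^{-1}$ of $d-1$ or $d$ single-target interventions. It assumes $\rank H=d$, and it acquires each map
with at least $d$ probes whose effects on the latent coordinates are known. The experimenter must therefore
measure and actuate every latent direction. We ask what can be identified with arbitrary numbers of sensors and
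probes when none of them is calibrated.

\paragraph{Two obstructions.}
The first obstruction is dimensional. An environment returns $pq$ numbers, whereas $B$ has $d(d-1)$ free entries.
The second is combinatorial. Two nodes that are always targeted together can be mixed by a change of latent
frame. It is not evident that these are the only costs. When $p,q<d$ the state cannot be reconstructed from a
measurement, each response is a rational function of all the unknowns, and a dimension count cannot exclude
distant solutions. We show that the two obstructions nevertheless determine the cost of global identification.

\paragraph{Contributions and scope.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item We determine the minimal number of environments up to absolute constants, for all numbers of latent
variables, sensors, probes and simultaneous targets (Theorem~\ref{thm:main}(a),(b)).
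\item We attain the leading term $d^2/(pq)$ (Theorem~\ref{thm:main}(c)). That many environments would be needed
even if all sensors and probes were known.
\item We give exact counts when there are no probes (Theorem~\ref{thm:main}(d)). With $d-1\ge2$ sensors,
$2d+1$ experimental arms suffice, including the baseline. The calibrated design of \citet{DN} uses at least
$d(d+1)$ arms and $d$ sensors.
\item We give a closed-form estimator that needs only two sensors, with a nonasymptotic error bound
(Proposition~\ref{prop:closed}). In the original full-rank regime, $d$ single targets suffice without calibration
(Proposition~\ref{prop:full}).
\end{enumerate}
Below full rank we use joint interventions and exclude a null set of sensors and probes. Neither can be avoided
in general (Remark~\ref{rem:cost}).

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model.
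Section~\ref{sec:id} states the results, Section~\ref{sec:algo} gives the recovery procedure, and
Section~\ref{sec:limits} lists limitations. All proofs are in Appendix~\ref{app}.

\section{Related work}\label{sec:related}
\textbf{Cyclic latent states.} The closest result is that of \citet{DN}. Our starting identity is the block form
of their rank-one response difference; a related formula describes player removal in network games
\citep{Ballester}. Their linear transport model \citep{DN2} also has full-column-rank sensing. Given $d$
calibrated probes, their row formula needs only that $H(I-B)^{-1}$ have no zero column. The new difficulty arises
when the probes are also few or unknown.

\textbf{Interventional representation learning.} \citet{Squires} and \citet{Buchholz} identify acyclic latent
models under injective mixing. \citet{Leyes} allow as few as two sensors with one intervention per node. They
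assume an acyclic graph, generic coefficients and independent non-Gaussian sources, and use higher-order
cumulants. We use first moments and allow cycles and dependent sources. \citet{Lee} need only $O(\log d)$
multi-target environments, with unknown targets, for acyclic models with full-column-rank mixing. We borrow their
idea of recovering columns by intersecting column spaces. Here it applies only to small target sets.

\textbf{Observed variables and network reconstruction.} \citet{Hyttinen12,Hyttinen13} treat observed linear cyclic
models and relate experimental design to separating systems \citep{Katona}. Modular response analysis
\citep{Kholodenko} obtains a network by normalizing an inverse response matrix, as our estimators do in their last
step. \citet{Xiao} derive linear equations for ecological interactions from fully observed subcommunities.
\citet{Nabi} use single and double knockouts together with the dynamic spectra of an undirected network.
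\citet{Hendrickx} study partial measurement with known topology and known sensor locations. Regressing a double
perturbation on two single perturbations is used by \citet{Norman} to describe genetic interactions.
Proposition~\ref{prop:closed} shows that, in our model, these regression coefficients determine the latent network.

\section{The latent equilibrium model with few sensors}\label{sec:model}
Throughout, $d\ge2$ and $p,q\ge1$. A single subscript $T\subseteq[d]$ selects columns of a $p\times d$ matrix and
rows of a $d\times q$ matrix. We write $P_{TT}^{-1}$ for $(P_{TT})^{-1}$ and $\diag(P)$ for the diagonal part of $P$.

\begin{definition}[Model and responses]\label{def:model}
A \emph{model} is a tuple $\theta=(H,B,\Gamma,J)$ of unknown matrices, with $B\in\R^{d\times d}$ zero-diagonal and
$C=I-B$ invertible. At probe setting $\bm\delta\in\R^q$,
\[
\V=B\V+\Gamma\bm\delta+\U,\qquad \X=H\V+J\bm\delta+\bm\epsilon\in\R^p .
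\]
The \emph{environment} $T\subseteq[d]$ replaces the equation of each $j\in T$ by a fresh exogenous source. It is
\emph{well posed} if $C_{T^cT^c}$ is invertible. All noises and sources have finite means that do not depend on
$\bm\delta$, and their joint law is otherwise arbitrary. The \emph{response} in environment $T$ is the slope of
$\bm\delta\mapsto\E\X$, namely
\[
R_T=J+H_{T^c}\,C_{T^cT^c}^{-1}\,\Gamma_{T^c}\in\R^{p\times q}.
\]
\end{definition}
The matrix $J$ allows probes to affect sensors directly. Targets are labelled, but nothing is known about how a
target relates to any sensor or probe.

\begin{remark}[No probes]\label{rem:noprobe}
The case $q=1$ covers experiments without probes. Suppose that $\E\U$ and $\E\bm\epsilon$ are invariant and that
the fresh source of node $j$ has the same mean whenever $j$ is targeted. Take that mean as the origin of $V_j$, so
that interventions are \emph{knockouts}. With $\Gamma=\E\U$ and $J=\E\bm\epsilon$, the response $R_T$ is the mean
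of $\X$ in environment $T$.
\end{remark}

\begin{definition}[Recovery equivalence and designs]\label{def:design}
Write $\theta'\simeq\theta$ if $\theta'=(HG,G^{-1}BG,G^{-1}\Gamma,J)$ for an invertible diagonal $G$. A
\emph{design} is a family $\cT$ of nonempty subsets of $[d]$. It \emph{identifies} $\theta$ if every model that is
well posed on $\cT$ and has the same responses on $\cT\cup\{\varnothing\}$ is equivalent to $\theta$.

Call $B$ \emph{simple} if all environments are well posed. A design is \emph{universal} if, for \emph{every} simple
$B$, it identifies $\theta$ for Lebesgue-almost every $(H,\Gamma)$ and every $J$. Among designs whose sets have
size at most $s$, let $K=K(d,p,q,s)$ be the least size of a universal design. Let $\Kg\le K$ be the least size of
a design that identifies almost every $\theta$. The baseline is not counted.
\end{definition}
Every acyclic $B$ is simple, as is every $B$ with $\|B\|_2<1$. The support of $B$ is unknown, and stability is not
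required. Competing models need not be generic or simple.

\section{Identifiability of the latent system}\label{sec:id}
\subsection{The response factorization and its gauge}
Each response difference involves only the parameters attached to its targets, once the model is written in the
following coordinates.

\begin{lemma}[Response triples]\label{lem:triple}
Associate with $\theta$ the triple $(M,P,N)$, where $P=C^{-1}$, $M=HP$ and $N=P\Gamma$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em,itemsep=1pt,topsep=2pt]
\item Environment $T$ is well posed iff $P_{TT}$ is invertible, and then
\begin{equation}\label{eq:F}
F_T:=R_\varnothing-R_T=M_TP_{TT}^{-1}N_T .
\end{equation}
\item Call $(MG,G'PG,G'N)$, with $G,G'$ invertible and diagonal, a \emph{rescaling} of $(M,P,N)$. Rescaling
preserves every $F_T$. Two models with the same $R_\varnothing$ are equivalent iff their triples are rescalings of
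each other.
\item A rescaling-invariant property holds for almost every triple iff it holds for the triple of almost every
model.
\end{enumerate}
\end{lemma}

\subsection{Linear identifiability and environment requirements}
\begin{theorem}[Identifiability and minimal environments without calibration]\label{thm:main}
Let $1\le s\le d$, and put $\bar p=\min(p,s)$, $\bar q=\min(q,s)$ and $\Lambda=(d/s)\log d/\log(2d/s)$.
\begin{enumerate}[leftmargin=2em,itemsep=3pt,topsep=2pt]
\item[\textbf{(a)}] \textbf{Necessity.} If $s=1$ or $p=q=1$, then $\Kg=\infty$. In all cases,
\[
\Kg\ \ge\ \max\Big\{\frac{d(d+p+q-2)}{pq},\ \frac{d^2}{\bar p\bar q},\ \frac23\Lambda\Big\}.
\]
These statements also hold when all models are required to satisfy $\rho(B)<1$.
\item[\textbf{(b)}] \textbf{Sufficiency.} If $s\ge2$ and $p+q\ge3$, an explicit universal design has at most
$c\,(d^2/(\bar p\bar q)+\Lambda)$ environments, where $c$ is an absolute constant. Hence $K$ and $\Kg$ are both
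$\Theta(d^2/(\bar p\bar q)+\Lambda)$.
\item[\textbf{(c)}] \textbf{Leading constant.} Let $d\to\infty$ with $3\le p+q\le s$ and $p+q=o(d)$. If $p\ne q$
throughout, or if $p\to\infty$, then
\[
\frac{d^2}{pq}\ \le\ \Kg\ \le\ K\ \le\ (1+o(1))\frac{d^2}{pq}+O(\Lambda).
\]
If $p=q\ge2$ is fixed and $s\to\infty$, then $\Kg=(1+o(1))\,d^2/p^2$.
\item[\textbf{(d)}] \textbf{Exact counts without probes.} Let $q=1$ and $2\le p\le s$. If $p=2$, or if a Steiner
system $S(2,p+1,d)$ exists, then
\[
K=\Kg=d+\frac{d(d-1)}{p}.
\]
\end{enumerate}
\end{theorem}

A Steiner system $S(2,k,d)$ is a family of $k$-subsets of $[d]$ that contains each pair exactly once. It exists
trivially for $k=d$. For fixed $k$ it exists for all large $d$ with $(k-1)\mid(d-1)$ and $k(k-1)\mid d(d-1)$
\citep{Wilson}.

\medskip\noindent\emph{Reading.} For $s=d$ and $p,q\le d$, the cost is $\Theta(d^2/(pq)+\log d)$. In particular,
$O(d)$ environments suffice with $\lceil\sqrt d\rceil$ sensors and $\lceil\sqrt d\rceil$ unknown probes. Such a design
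records $O(d^2)$ scalar responses, against at least $d^3$ in the calibrated single-target design. The
identification is global: $B$, $H$ and $\Gamma$ are determined up to the units of the latent variables.

\begin{remark}[What the assumptions cost]\label{rem:cost}
If $H,\Gamma,J$ were known, counting dimensions would still require $(|\cT|+1)pq\ge d(d-1)$. Learning them therefore
leaves the leading term in (c) unchanged. If only $J$ is known, single targets require
$\min(p,d)\min(q,d)\ge d(d-1)$; see the proof of (a). Some null set must also be excluded, since a node that
affects no sensor cannot be learned.
\end{remark}

\begin{remark}[Probes that reach the targets]\label{rem:pass}
In \citet{DN} a probe continues to shift a node after that node is targeted. Under this convention \eqref{eq:F}
holds with $N=BP\Gamma$. Our proofs concern only triples, so Theorem~\ref{thm:main} remains valid with ``every
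simple $B$'' replaced by ``every simple invertible $B$''. The statements about $\Kg$ are unchanged.
\end{remark}

\subsection{Closed-form recovery and sample complexity}
Take the setting of Remark~\ref{rem:noprobe} with $p\ge2$, and use all single and double knockouts. Assume that they
are well posed, that the baseline means $N_j=\E V_j$ are nonzero, and that the vectors $f_j=F_{\{j\}}$ are pairwise
linearly independent. Choose latent units with $N_j=1$. By \eqref{eq:F} there are unique coefficients with
$F_{\{i,j\}}=\alpha_{ij}f_i+\alpha_{ji}f_j$; assume that they are nonzero. For every simple $B$ these conditions hold
for almost every $(H,\Gamma)$.

\begin{proposition}[Recovery from single and double knockouts]\label{prop:closed}
Set $W_{jj}=1$ and $W_{ij}=(1-\alpha_{ij})/\alpha_{ji}$ for $i\ne j$. Then
\[
B=I-\diag(W^{-1})^{-1}W^{-1},\qquad H=[f_1\cdots f_d]\,W^{-1}.
\]
Suppose that each environment supplies $n$ independent samples, and that each unit projection of $\X-\E\X$ is
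$\sigma$-sub-Gaussian. Let $\gamma=\min_{i\ne j}\sigma_{\min}([f_i\ f_j])$, and let $\kappa$ bound $\|W^{-1}\|_2$ and
all $|P_{jj}|^{-1}$ and $|\alpha_{ij}|^{\pm1}$. For $\zeta\in(0,1)$ put
\[
\eta=\frac\sigma\gamma\sqrt{\frac{p+\log(d/\zeta)}{n}} .
\]
There is a constant $c_\kappa$, depending only on $\kappa$, such that if $c_\kappa d\eta\le1$, then the
least-squares plug-in estimator satisfies $\|\widehat B-B\|_F\le c_\kappa d\eta$ with probability at least
$1-\zeta$.
\end{proposition}

\subsection{The full-rank special case}
Call $\cT$ \emph{completely separating} if, for all $i\ne j$, some member contains $j$ but not $i$.

\begin{proposition}[Full rank without calibration]\label{prop:full}
Let $J$ be known and $\rank H=\rank\Gamma=d$. A well-posed design identifies $\theta$ iff it is completely
separating. In particular, the $d$ single targets suffice and none can be omitted. Sufficiency also holds under the
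convention of Remark~\ref{rem:pass} when $B$ is invertible.
\end{proposition}

\section{Algorithms}\label{sec:algo}
Transpose if necessary so that $q\le p$, and suppose $p\le s$ and $q^2<16d$. For the design of
Theorem~\ref{thm:main}(b), recovery then uses only linear algebra.
(1)~Intersect the column spaces and the row spaces of the $F_T$ over the small ``anchor'' sets of the design. This
gives the columns of $M$ and the rows of $N$ up to scale; fix any representatives.
(2)~Compute $Y_T=M_T^{+}F_T$ for each $T\in\cT$.
(3)~Solve the linear equations $P_{TT}Y_T=N_T$ for $P$. The proof of Lemma~\ref{lem:leave} shows that the solution is
unique.
(4)~Return $B=I-\diag(P^{-1})^{-1}P^{-1}$, $H=MP^{-1}$ and $\Gamma=(I-B)N$.

\section{Limitations}\label{sec:limits}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item \textbf{Information class.} The results concern linear models, labelled targets and mean responses. Under
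further assumptions on the sources, higher moments can beat our lower bounds, as in \citet{Leyes}.
\item \textbf{Conditioning.} The quantities $\gamma^{-1}$ and $\kappa$ can grow with $d$. We make no minimax claim
for Proposition~\ref{prop:closed} and report no experiments.
\item \textbf{Computation.} When $\min(\bar p,\bar q)^2\ge16d$, the last step of the proof of
Theorem~\ref{thm:main}(b) establishes uniqueness without giving an efficient algorithm.
\end{enumerate}

\paragraph{Open questions.} For fixed $p=q$ we determine the leading constant of $\Kg$, but not that of $K$. We also
do not know the exact value of $K$ in general.

\begin{thebibliography}{99}\small
\bibitem[Ballester et al.(2006)]{Ballester} C.~Ballester, A.~Calv\'o-Armengol, and Y.~Zenou. Who's who in networks.
Wanted: the key player. \emph{Econometrica}, 74, 2006.
\bibitem[Bochnak et al.(1998)]{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
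\bibitem[Buchholz et al.(2023)]{Buchholz} S.~Buchholz, G.~Rajendran, E.~Rosenfeld, B.~Aragam, B.~Sch\"olkopf, and
P.~Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing.
\emph{NeurIPS}, 2023.
\bibitem[Dadgostari and Nazemi(2026a)]{DN} F.~Dadgostari and N.~Nazemi. Equilibrium causal games: separation,
identification, and the identifiability of cyclic latent states. arXiv:2607.19531, 2026.
\bibitem[Dadgostari and Nazemi(2026b)]{DN2} F.~Dadgostari and N.~Nazemi. Equilibrium causal digital twins:
validation, transport, and identification limits. arXiv:2607.21667, 2026.
\bibitem[Hendrickx et al.(2019)]{Hendrickx} J.~M.~Hendrickx, M.~Gevers, and A.~S.~Bazanella. Identifiability of
dynamical networks with partial node measurements. \emph{IEEE Trans.\ Automatic Control}, 64, 2019.
\bibitem[Hyttinen et al.(2012)]{Hyttinen12} A.~Hyttinen, F.~Eberhardt, and P.~O.~Hoyer. Learning linear cyclic causal
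models with latent variables. \emph{JMLR}, 13, 2012.
\bibitem[Hyttinen et al.(2013)]{Hyttinen13} A.~Hyttinen, F.~Eberhardt, and P.~O.~Hoyer. Experiment selection for causal
discovery. \emph{JMLR}, 14, 2013.
\bibitem[Katona(1966)]{Katona} G.~Katona. On separating systems of a finite set. \emph{J.\ Combinatorial Theory}, 1, 1966.
\bibitem[Kholodenko et al.(2002)]{Kholodenko} B.~N.~Kholodenko, A.~Kiyatkin, F.~J.~Bruggeman, E.~Sontag,
H.~V.~Westerhoff, and J.~B.~Hoek. Untangling the wires: a strategy to trace functional interactions in signaling and
gene networks. \emph{PNAS}, 99, 2002.
\bibitem[Lee et al.(2026)]{Lee} I.~Lee, T.~Jin, and B.~Aragam. Beyond identifiability: learning causal
representations with few environments and finite samples. arXiv:2603.25796, 2026.
\bibitem[Leyes Carreno et al.(2024)]{Leyes} P.~Leyes Carreno, C.~Meroni, and A.~Seigal. Linear causal disentanglement
via higher-order cumulants. arXiv:2407.04605, 2024.
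\bibitem[Nabi-Abdolyousefi and Mesbahi(2012)]{Nabi} M.~Nabi-Abdolyousefi and M.~Mesbahi. Network identification via
node knockout. \emph{IEEE Trans.\ Automatic Control}, 57, 2012.
\bibitem[Norman et al.(2019)]{Norman} T.~M.~Norman et al. Exploring genetic interaction manifolds constructed from
rich single-cell phenotypes. \emph{Science}, 365, 2019.
\bibitem[Squires et al.(2023)]{Squires} C.~Squires, A.~Seigal, S.~Bhate, and C.~Uhler. Linear causal disentanglement
via interventions. \emph{ICML}, 2023.
\bibitem[Wilson(1975)]{Wilson} R.~M.~Wilson. An existence theory for pairwise balanced designs, III.
\emph{J.\ Combinatorial Theory A}, 18, 1975.
\bibitem[Xiao et al.(2017)]{Xiao} Y.~Xiao, M.~T.~Angulo, J.~Friedman, M.~K.~Waldor, S.~T.~Weiss, and Y.-Y.~Liu. Mapping
the ecological networks of microbial communities. \emph{Nature Communications}, 8, 2017.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
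All exceptional sets below are semialgebraic. We use three standard facts about such sets \citep{BCR}. A set is
null iff it has less than full dimension. Semialgebraic maps do not increase dimension. The dimension of a set is at
most that of its image plus the largest dimension of a fibre.

\paragraph{Lemma~\ref{lem:triple} (response triples).}
(i) Jacobi's identity gives $\det P_{TT}=\det C_{T^cT^c}/\det C$. Let $Z\in\R^{d\times q}$ be the slope of $\E\V$ in
environment $T$. The rows of $CZ-\Gamma$ outside $T$ vanish, so $Z=N-P_{:,T}Y$ for some $Y$. The condition $Z_T=0$
gives $Y=P_{TT}^{-1}N_T$, and $F_T=H(N-Z)=M_TY$. Under the convention of Remark~\ref{rem:pass} the condition is
$Z_T=\Gamma_T$, which gives $Y=P_{TT}^{-1}(P\Gamma-\Gamma)_T=P_{TT}^{-1}(BP\Gamma)_T$.

(ii) The diagonal factors cancel in \eqref{eq:F}. If both $P^{-1}$ and $(G'PG)^{-1}$ have unit diagonal, then
$G'=G^{-1}$. This is the transformation of $(H,B,\Gamma)$ in Definition~\ref{def:design}. It preserves $HP\Gamma$, so
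equal baselines give equal $J$. The converse is immediate.

(iii) Consider the map $(H,B,\Gamma,G)\mapsto(MG,PG,N)$, with $G$ invertible and diagonal. It is a diffeomorphism
onto the triples whose middle matrix has an inverse with no zero diagonal entry, because
$G^{-1}=\diag((PG)^{-1})$. These triples have full measure. Under the convention of Remark~\ref{rem:pass}, (ii) and
(iii) follow in the same way after restricting to invertible $B$. \qed

\paragraph{Theorem~\ref{thm:main}(a) (necessity).}
Any triple near the true one can be rescaled to the triple of a nearby model, and $J$ can then be chosen to match
$R_\varnothing$. Each alternative below is either arbitrarily close to the truth or has interaction matrix $B^\top$.
It is therefore well posed, and stable if the truth is.

\emph{Dimension.} The responses form a rational map from a space of dimension $d(d+p+q-1)+pq$ to one of dimension
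$(|\cT|+1)pq$. Near almost every model its rank is constant, so the fibre has dimension at least
$d(d+p+q-1)-|\cT|pq$. Equivalence classes have dimension at most $d$. This gives the first bound.

Next fix $M$ without zero columns and $N$ without zero rows. Triples with these $M,N$ and different $P$ are never
rescalings of each other. As $P$ varies, $F_T$ stays in the linear space $\{M_TXN_T:X\in\R^{T\times T}\}$, of
dimension at most $\bar p\bar q$. The same fibre argument gives $|\cT|\bar p\bar q\ge d^2$. If $s=1$, the
off-diagonal entries of $P$ do not enter the data at all. When $J$ is known, one must also preserve
$R_\varnothing-J=F_{[d]}$. For $s=1$ the count then reads $d+\min(p,d)\min(q,d)\ge d^2$, as stated in
Remark~\ref{rem:cost}.

\emph{Separation.} Suppose that every $T\in\cT$ containing $j$ also contains $i\ne j$. Put
$G_\tau=I+\tau e_ie_j^\top$ and consider
\begin{equation}\label{eq:shear}
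(MG_\tau,\ PG_\tau,\ N).
\end{equation}
If $j\notin T$, then $M_T$ and $P_{TT}$ are unchanged. If $j\in T$, both are multiplied on the right by
$(G_\tau)_{TT}$. So every $F_T$ is preserved. For $\tau\ne0$ this is not a rescaling when $N$ has no zero row. Hence
$\cT$ must be completely separating. We now use the entropy argument of \citet{Katona}. A uniformly random node is
determined by its memberships. The binary entropy at $x$ is at most $x\log(e/x)$, which increases on $(0,1]$. Thus
\[
\log d\le|\cT|\,(s/d)\log(ed/s)\le\tfrac32|\cT|\,(s/d)\log(2d/s).
\]

\emph{Transposition.} If $p=q=1$, the triple $(N^\top,P^\top,M^\top)$ gives the same scalars $F_T$. If it is a
rescaling, then $P_{21}N_1M_2=P_{12}M_1N_2$, which fails almost everywhere. \qed

\paragraph{Theorem~\ref{thm:main}(b) (sufficiency).}
We divide the nodes into small cells. Step~1 recovers $M$ and $N$ up to changes of basis within cells. Step~2
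recovers $P$ in those bases. Step~3 removes the ambiguity within cells.

\medskip\noindent\emph{Step 0 (reductions).} Transposing a triple transposes each $F_T$, so assume $q\le p$. We may
discard all but $\bar p$ sensors and $\bar q$ probes. To see this, suppose the reduced triple $(\bar M,P,\bar N)$ has
been identified. The sets of Step~1 cover $[d]$ and have size at most $\bar q$. For these sets $P_{TT}^{-1}\bar N_T$
has full row rank and $\bar M_TP_{TT}^{-1}$ has full column rank, by (G1) below. So \eqref{eq:F} determines the
discarded parts of $M$ and $N$. From now on,
\[
1\le q\le p\le s\le d,\qquad p\ge2 .
\]
Fix a simple $B$, and hence $P$. The map $(H,\Gamma)\mapsto(M,N)$ is a linear bijection. Write
$Y_T=P_{TT}^{-1}N_T$. Almost every $(M,N)$ has the following properties for all $T\subseteq[d]$.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em,itemsep=1pt,topsep=2pt]
\item Any $p$ columns of $M$ are independent, and so are any $q$ rows of $N$.
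\item Any set of at most $q$ rows of $Y_T$ is independent.
\item If $L\subseteq T$ and $|T\setminus L|\le p$, then $M_T$ is injective on $\ker P_{LT}$.
\end{enumerate}
For (G3), note that $\ker P_{LT}$ is a fixed space of dimension $|T\setminus L|$. Let $(M',P',N')$ be any well-posed
triple with the same $F_T$ on the design constructed below.

\begin{lemma}[A standard separating family]\label{lem:digits}
Let $n\ge2$, $t\ge1$ and $a=\max(2,\lceil n/t\rceil)$. An $n$-point set has a covering family of at most
$a\lceil\log_an\rceil$ subsets, each of size at most $t$, in which every point is the intersection of the members
containing it.
\end{lemma}
\begin{proof}
Write $i\in\{0,\dots,n-1\}$ in base $a$, with digits $i_0,i_1,\dots$ starting from the least significant. Take the
nonempty level sets of $i_0$ and of $(i_0+i_k)\bmod a$ for $1\le k<\lceil\log_an\rceil$. These functions determine
$i$. Each level set meets each run $\{ua,\dots,ua+a-1\}$ at most once, so its size is at most
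$\lceil n/a\rceil\le t$.
\end{proof}

\noindent\emph{Step 1 (anchoring).} Put
\[
r=\max(1,\lfloor q/2\rfloor),\qquad b=\max(1,\lfloor q^2/(8d)\rfloor),\qquad n=\lceil d/b\rceil,\qquad
t=\lfloor r/b\rfloor .
\]
Then $b\le r$, $q/3\le r\le q$ and $2r\le p$. Partition $[d]$ into $n$ \emph{cells} of size at most $b$. Apply
Lemma~\ref{lem:digits} to the cells, and include the resulting unions of cells in the design. We call them
\emph{anchors}; each has at most $r$ nodes. From $r/2\le bt\le r$ and $d\le bn\le2d$ we get
$d/q\le n/t\le12d/q$. Since $b\ge q^2/(16d)$, also $n\le32(d/q)^2\le a^7$. There are therefore $O(d/q)$ anchors.

For an anchor $T$, (G1) gives $\rank F_T=|T|$. Hence $M'_T$ has full column rank and
$\col M'_T=\col F_T=\col M_T$. For every cell $A$,
\[
\col M'_A\subseteq\bigcap_{\text{anchors }T\supseteq A}\col M_T=\col M_A .
\]
If $r=1$, the equality holds because $A$ is itself an anchor. If $r>1$, then $2r\le q\le p$. So (G1) gives
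$\col M_T\cap\col M_{T'}=\col M_{T\cap T'}$ whenever $|T|,|T'|\le r$, and we iterate. The same argument applies to
the rows of $N$. Thus
\[
M'=MG,\qquad N'=G'N,
\]
where $G$ and $G'$ are invertible and block diagonal along the cells. Set
\[
\widetilde P=G'^{-1}P'G^{-1},\qquad E=\widetilde P-P .
\]
If $T\in\cT$ is a union of cells, then $\widetilde P_{TT}$ is invertible and
\begin{equation}\label{eq:same}
M_T\widetilde P_{TT}^{-1}N_T=M_TP_{TT}^{-1}N_T .
\end{equation}

\begin{lemma}[Row rule]\label{lem:row}
Let $T\in\cT$ be a union of cells such that $E_{TT}$ has at most $p$ nonzero rows. Then $E_{TT}Y_T=0$. In
particular, every row of $E_{TT}$ with at most $q$ nonzero entries is zero.
\end{lemma}
\begin{proof}
Let $\widetilde Y=\widetilde P_{TT}^{-1}N_T$, and let $L$ index the zero rows of $E_{TT}$. Then
$P_{LT}\widetilde Y=N_L=P_{LT}Y_T$, and $M_T\widetilde Y=M_TY_T$ by \eqref{eq:same}. Property (G3) gives
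$\widetilde Y=Y_T$. Hence $E_{TT}Y_T=N_T-N_T=0$. The last claim follows from (G2).
\end{proof}

\begin{lemma}[Leaving out one group]\label{lem:leave}
Let $S=A_1\sqcup\dots\sqcup A_k$, where $|S|\le p$ and each $A_l$ is a union of cells with $|A_l|\le q$. If $\cT$
contains $S$ and all nonempty sets $S\setminus A_l$, then $E_{SS}=0$.
\end{lemma}
\begin{proof}
Put $Q=P_{SS}^{-1}$ and $Y=Y_S$. Let $Y^l$ be $Y_{S\setminus A_l}$, padded with zero rows on $A_l$. The matrix
$P_{SS}(Y-Y^l)$ vanishes outside the rows $A_l$, so $Y-Y^l=Q_{:,A_l}Z_l$ for some $Z_l\in\R^{A_l\times q}$. The rows
$A_l$ of the left side are rows of $Y$, and are independent by (G2). Hence $Z_l$ has full row rank.

For $i\in S\setminus A_l$, Lemma~\ref{lem:row} gives $E_{iS}Y=E_{iS}Y^l=0$, and therefore $E_{iS}Q_{:,A_l}=0$. So
$D=E_{SS}Q$ is block diagonal along the $A_l$. Finally $DN_S=E_{SS}Y=0$, and each $N_{A_l}$ has full row rank by
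(G1). Thus $D=0$.
\end{proof}

\noindent\emph{Step 2 (the resolvent).} Combine the cells into $\lceil n/t\rceil=O(d/q)$ groups of at most $t$ cells.
Let $h=\lfloor p/(2r)\rfloor\ge1$, so that $h=\Theta(p/q)$. Combine the groups into $O(d/p)$ blocks of at most $h$
groups. A group has at most $r\le q$ nodes. A block has at most $p/2$ nodes, so there are at least two blocks.

For each union $S$ of two blocks, include the at most $2h+1$ environments of Lemma~\ref{lem:leave}. Their total
number is $O((d/p)^2\,p/q)=O(d^2/(pq))$. Every pair of nodes lies in some $S$, so $E=0$. We have shown that
\begin{equation}\label{eq:block}
(M',P',N')=(MG,\ G'PG,\ G'N).
\end{equation}
If $b=1$ this is a rescaling. Otherwise we use the following lemma, in which $T$ may be much larger than $p$ and $q$.

\begin{lemma}[Splitting all cells at once]\label{lem:split}
Suppose $b\le q^2/(8d)$, and fix a nonempty $T\subseteq[d]$ with coordinate subspace $\R^T$. For almost every
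$(M,N)$ the following holds. Let $G,G'$ be any invertible matrices, block diagonal along the cells, such that the
triple \eqref{eq:block} is well posed at $T$ and has the true value of $F_T$. Then the column space $\mathcal C$ of
$G_{:,T}$ and the row space $\mathcal R$ of $G'_{T,:}$ both equal $\R^T$.
\end{lemma}
\begin{proof}
The matrix
\[
Q(\mathcal C,\mathcal R)=G_{:,T}\,(G'_{T,:}PG_{:,T})^{-1}G'_{T,:}
\]
depends only on $(\mathcal C,\mathcal R)$, and does so semialgebraically. Its column space is $\mathcal C$ and its
row space is $\mathcal R$. Equality of the responses says that $M\Delta N=0$, where
$\Delta=Q(\mathcal C,\mathcal R)-Q(\R^T,\R^T)$. Put
\[
u=|T|-\dim(\mathcal C\cap\R^T),\qquad w=|T|-\dim(\mathcal R\cap\R^T),\qquad m=\max(u,w).
\]
We must exclude each $m\ge1$. The rows of $\Delta$ outside $T$ are those of $Q(\mathcal C,\mathcal R)$, and they have
rank $u$. Likewise its columns outside $T$ have rank $w$. So $\rank\Delta\ge m$.

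\emph{The candidates with a given $m$ form a set of dimension at most $2bm$.} We have
$\mathcal C=\bigoplus_A\mathcal C_A$ over the cells, where $\mathcal C_A\subseteq\R^A$ has dimension
$t_A=|T\cap A|$. Let $u_A=t_A-\dim(\mathcal C_A\cap\R^{T\cap A})$, so that $\sum_Au_A=u$. To specify $\mathcal C_A$,
choose that intersection and then a $u_A$-dimensional subspace of the quotient of $\R^A$ by it. This takes
$u_A(t_A-u_A)+u_A(|A|-t_A)\le bu_A$ parameters. There are finitely many vectors $(u_A)$, and the same count applies
to $\mathcal R$.

\emph{Each candidate imposes at least $4bm$ conditions.} Fix $\Delta$ of rank $\varrho\ge m$, and put
$\mu=\min(m,q)\ge mq/d$. The matrices $M$ with $\rank(M\Delta)=k$ have codimension $(p-k)(\varrho-k)$. For each of
them, $M\Delta N=0$ imposes $kq$ independent linear conditions on $N$. If $k\ge\mu/2$, then $kq\ge\mu q/2$. If
$k<\mu/2$, then $p-k\ge q/2$, and
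\[
(p-k)(\varrho-k)+kq\ge\tfrac q2(\mu-k)+kq\ge\mu q/2 .
\]
So $\{(M,N):M\Delta N=0\}$ has codimension at least $mq^2/(2d)\ge4bm$.

The solutions $(\mathcal C,\mathcal R,M,N)$ with a given $m\ge1$ therefore form a set of dimension at most
$d(p+q)-2bm$. Its projection to $(M,N)$ is null.
\end{proof}

\noindent\emph{Step 3 (separating nodes).} If $b>1$, include the family of Lemma~\ref{lem:digits} for $d$ points and
size bound $s$. Its base satisfies $a\le\min(d,2d/s)$ and $a^2\ge2d/s$, so it has at most $2a\log_ad\le8\Lambda$
members. By Lemma~\ref{lem:split}, column $j$ of $G$ and row $j$ of $G'$ are supported on every member containing
$j$, and hence on $\{j\}$. Thus \eqref{eq:block} is a rescaling.

All sets used have size at most $s$, and none depends on the model. Their number is
$O(d/q)+O(d^2/(pq))+O(\Lambda)$, and $d/q\le d^2/(pq)$. \qed

\paragraph{Theorem~\ref{thm:main}(c) (leading constant).}
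The lower bound is in (a). For the upper bound assume $q\le p$ and keep Steps~1 and~3. They cost
$o(d^2/(pq))+O(\Lambda)$, because $p=o(d)$. It remains to force $E=0$ with $(1+o(1))d^2/(pq)$ unions of cells.

Regard a set $Z\subseteq[v]^2$ as the support of a matrix. Say that $T\subseteq[v]$ \emph{resolves} $Z$ if
$Z\cap T^2$ has at most $x$ nonempty rows, and one of these has at most $y$ elements. A family is
\emph{$(x,y)$-resolving} if every nonempty $Z$ is resolved by some member.

\begin{lemma}[Resolving families]\label{lem:resolve}
For fixed integers $x>y\ge1$, the least size $k(v)$ of an $(x,y)$-resolving family on $[v]$ with sets of size at most
$x+y$ satisfies $k(v)\le(1+o(1))v^2/(xy)$.
\end{lemma}
\begin{proof}
Restricting a family to a subset shows that $k$ is nondecreasing. Singletons and pairs form a resolving family, so
$c_*=\limsup k(v)/v^2$ is finite. Put $g=x-y$, and choose $m=v/x+O(1)$ with $xm\ge v$ and $m\equiv1\pmod{y!}$. Use
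$xm$ points, divided into a part $\Omega_0=\Z_m\times[g]$ and copies $\Omega_1,\dots,\Omega_y$ of $\Z_m$. Let
$\Omega^-=\Z_m\times[g-1]\subseteq\Omega_0$ and $\Omega^+=\Omega_1\cup\dots\cup\Omega_y$. Take the following sets.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt,topsep=2pt]
\item Take an optimal resolving family inside each part.
\item For each $(\alpha,\beta)\in\Z_m^2$, take $\{\alpha\}\times[g]$ together with the points
$\alpha+i\beta\in\Omega_i$, $1\le i\le y$. This set has size $x$. Since $1,\dots,y$ are units modulo $m$, any two
points of different parts lie in such a set.
\item Split $\Omega^-$ into as few pieces of size at most $y$ as possible. Split each $\Omega_i$, $i\ge1$, into as
few pieces of size at most $x$ as possible. Take every union of one piece of each kind.
\end{enumerate}
Suppose that none of these sets resolves $Z$. By (i), $Z$ has no element within a part. In a set of type (ii), a row
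in $\Omega_0$ then has at most $y$ elements. Hence $Z$ misses $\Omega_0\times\Omega^+$. In a set of type (iii), only
the at most $x$ rows in $\Omega^+$ can now be nonempty, and each has at most $y$ elements. Hence $Z$ misses
$\Omega^+\times\Omega^-$. Returning to type (ii), a row in $\Omega^+$ has at most $y-1$ elements in $\Omega^+$ and at
most one in $\Omega_0$. These rows are therefore empty too, and $Z=\varnothing$.

Counting the sets gives
\[
k(v)\le k(gm)+y\,k(m)+m^2+(g-1)m^2/x+O(m).
\]
Thus $c_*(x^2-g^2-y)\le(x+g-1)/x$. Since $x^2-g^2-y=y(x+g-1)$, we obtain $c_*\le1/(xy)$.
\end{proof}

To apply the lemma, combine the cells into $v$ chunks of at most $z$ nodes, where $xz\le p$ and $yz\le q$. Include an
$(x,y)$-resolving family on the chunks. Its sets have at most $p+q\le s$ nodes. Let $Z$ record the nonzero blocks of
$E$. If a set $T$ resolved $Z$, then $E_{TT}$ would have at most $p$ nonzero rows, one of them with at most $q$
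nonzero entries. This contradicts Lemma~\ref{lem:row}, so $E=0$.

By passing to subsequences it suffices to treat three cases. Note that $b=1$ or $b/q\le q/(8d)=o(1)$.

\emph{Case 1: $p>q$ are constant.} Eventually $b=1$. Take $z=1$ and $(x,y)=(p,q)$.

\emph{Case 2: $q\to\infty$ and $p/q\to\lambda<\infty$.} Fix $\varepsilon>0$ and integers $x>y$ with $x/y$ within a
factor $1+\varepsilon$ of $\lambda$. Let $z$ be the largest multiple of $b$ not exceeding $\min(p/x,q/y)$. Then
$z\sim\min(p/x,q/y)$, and we can take $v\sim d/z\to\infty$. The number of sets is at most
$(1+o(1))d^2/(z^2xy)\le(1+\varepsilon+o(1))d^2/(pq)$. Let $\varepsilon\to0$.

\emph{Case 3: $p/q\to\infty$.} Form $(1+o(1))d/q$ groups of at most $\lfloor q/b\rfloor$ cells, and $(1+o(1))d/p$
blocks of at most $\lfloor p/q\rfloor-1$ groups. Lemma~\ref{lem:leave} gives $E_{SS}=0$ for every block $S$, at total
cost $O(d/q)$. For each block $S$ and each group $A$ outside it, include $T=S\cup A$. Then $|T|\le p$, and each row of
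$E_{TT}$ indexed by $S$ has at most $q$ nonzero entries. Lemma~\ref{lem:row} gives $E_{SA}=0$. This uses
$(1+o(1))d^2/(pq)$ sets.

\emph{Fixed $p=q$ and generic $B$.} By Lemma~\ref{lem:triple}(iii) we may take the whole triple generic. Eventually
$b=1$. Fix an integer $L\ge1$, put $k=Lp$, and reserve disjoint $k$-sets $O_0,\dots,O_{L^2}$. Include the $O(d)$ pairs
that meet a reserved set. By Lemma~\ref{lem:row}, $E$ vanishes on all reserved rows and columns. By Wilson's theorem,
applied to the next admissible order, $(1+o(1))d^2/(k(k-1))$ sets of $k$ unreserved nodes cover all unreserved pairs.
For each such set $S$, include all the sets $S\cup O_l$.

For $O=O_l$ define
\[
M^l=M_S-M_OP_{OO}^{-1}P_{OS},\quad Z^l=P_{SO}P_{OO}^{-1}P_{OS},\quad N^l=N_S-P_{SO}P_{OO}^{-1}N_O .
\]
Block inversion gives $F_{S\cup O}=F_O+\Phi_l(P_{SS})$, where $\Phi_l(X)=M^l(X-Z^l)^{-1}N^l$. Replacing $P$ by
$\widetilde P$ changes none of $F_O,M^l,Z^l,N^l$. So \eqref{eq:same} gives $\Phi_l(\widetilde P_{SS})=\Phi_l(P_{SS})$
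for all $l$.

The rational map $(M,P,N)\mapsto(P_{SS},(M^l,Z^l,N^l)_l)$ has dense image: take $P_{SO}=P_{OS}=I$ and vary
$P_{OO},M_O,N_O$. It therefore pulls null sets back to null sets, and we may treat its coordinates as independent
generic parameters.

The map $\Phi=(\Phi_1,\dots,\Phi_{L^2})$ acts between spaces of dimension $k^2$. Its Jacobian is nonsingular when all
$Z^l=0$ and the $M^l,N^l$ select the $L^2$ blocks of $X^{-1}$ of size $p\times p$. So for almost all values of these
parameters, $\Phi$ is a local diffeomorphism almost everywhere. By Sard's theorem, $\Phi(P_{SS})$ is then a regular
value for almost every $P_{SS}$. Its fibre is discrete and semialgebraic, hence finite.

This fibre does not depend on $(M^0,Z^0,N^0)$. For each of its points $X\ne P_{SS}$, almost every $(M^0,Z^0,N^0)$
gives $\Phi_0(X)\ne\Phi_0(P_{SS})$. Hence $E_{SS}=0$ for every $S$, and
\[
\limsup\frac{\Kg}{d^2}\le\frac{L^2+1}{Lp(Lp-1)} .
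\]
Let $L\to\infty$. \qed

\paragraph{Theorem~\ref{thm:main}(d) (exact counts).}
The first bound in (a) equals $d+d(d-1)/p$. For $q=1$ we have $r=b=1$, so the anchors are the $d$ singletons.
Lemma~\ref{lem:row} gives $E_{jj}=0$. If $p=2$, include all pairs; the same lemma gives $E=0$.

Otherwise, for every block $S$ of the Steiner system, include the $p+1$ sets $S\setminus\{k\}$. There are $d(d-1)/p$
of these in total. Fix $j\in S$, put $S'=S\setminus\{j\}$, and eliminate node $j$:
\[
A=P_{S'S'}-P_{S'j}P_{jS'}/P_{jj},\qquad \nu=N_{S'}-P_{S'j}N_j/P_{jj}.
\]
Since $B$ is simple, all principal minors of $P$, of $A$ and of $Q=A^{-1}$ are nonzero. The vector $y=Q\nu$ is a
surjective linear function of $N$, so it is generic.

For $k\in S'$, let $y^k\in\R^{S'}$ be $Y_{S\setminus\{k\}}$ with coordinate $j$ deleted and a zero inserted at $k$.
Lemma~\ref{lem:row} and $E_{jj}=0$ give $E_{jS'}y^k=0$. It suffices to show that the $p$ vectors $y^k$ are
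independent.

By block elimination, $Ay^k$ agrees with $\nu$ outside coordinate $k$. So $Ay^k=\nu-c_ke_k$, and $y^k_k=0$ forces
$c_k=y_k/Q_{kk}\ne0$. The determinant of the vectors $Ay^k$ is
\[
(-1)^p\prod_kc_k\,\Big(1-\sum_k\frac{\nu_k}{c_k}\Big),\qquad\text{where}\quad
\sum_k\frac{\nu_k}{c_k}=\sum_{k,l}Q_{kk}A_{kl}\frac{y_l}{y_k}.
\]
If $A$ is not diagonal, the last sum is a nonconstant rational function of $y$. If $A$ is diagonal, it equals
$p\ne1$. The determinant is therefore nonzero almost everywhere, and $E_{jS'}=0$. Every pair lies in a block, so
$E=0$. \qed

\paragraph{Proposition~\ref{prop:closed} (closed form and rate).}
With $N_j=1$ we have $f_j=M_j/P_{jj}$. Let $T=\{i,j\}$ and $Y_T=(y_i,y_j)^\top$. Then $F_T=M_iy_i+M_jy_j$, so
$\alpha_{ij}=P_{ii}y_i$ and $\alpha_{ji}=P_{jj}y_j$. Row $i$ of $P_{TT}Y_T=N_T$ reads
$\alpha_{ij}+\alpha_{ji}P_{ij}/P_{jj}=1$. Thus $W=P\diag(P)^{-1}$ and $W^{-1}=\diag(P)\,C$. Both formulas follow,
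because $C$ has unit diagonal and $H=MC$.

Take a $\frac12$-net of the unit sphere with at most $5^p$ points. Apply the sub-Gaussian tail bound at each point and
in each of the at most $d^2$ environments, including the baseline. With probability at least $1-\zeta$, every
estimated $F_T$ then has error $O(\gamma\eta)$.

Write $\Psi=[f_i\ f_j]$ and $\alpha=(\alpha_{ij},\alpha_{ji})^\top$. For $c_\kappa$ large enough,
$\sigma_{\min}(\widehat\Psi)\ge\gamma/2$, and
\[
\widehat\alpha-\alpha=\widehat\Psi^{+}\big((\widehat F_T-F_T)-(\widehat\Psi-\Psi)\alpha\big)=O_\kappa(\eta).
\]
Since $|\alpha_{ji}|\ge1/\kappa$, it follows that $\|\widehat W-W\|_F=O_\kappa(d\eta)$. This is at most $1/(2\kappa)$
for $c_\kappa$ large enough. The resolvent identity then shows that $\Delta=\widehat W^{-1}-W^{-1}$ satisfies
$\|\Delta\|_F\le2\kappa^2\|\widehat W-W\|_F$. The diagonal entries $P_{jj}$ of $W^{-1}$ have modulus at least
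$1/\kappa$, and $\|C\|_2\le\kappa^2$. The identity
\[
B-\widehat B=\diag(\widehat W^{-1})^{-1}\big(\Delta-\diag(\Delta)\,C\big)
\]
now gives $\|\widehat B-B\|_F=O_\kappa(d\eta)$. \qed

\paragraph{Proposition~\ref{prop:full} (full rank).}
Here $M$ has full column rank and $N$ has full row rank. The intersection argument of Step~1 therefore applies to
sets of every size. If $\cT$ is completely separating, it gives $M'=MG$ and $N'=G'N$ with $G,G'$ invertible and
diagonal. Since $R_\varnothing-J=MP^{-1}N$ is known, $P'=G'PG$. If $\cT$ is not completely separating, use
\eqref{eq:shear} with small $\tau\ne0$. It also preserves $MP^{-1}N$, so it gives an inequivalent model with the same
$J$.

Under the convention of Remark~\ref{rem:pass}, $N=(P-I)\Gamma$ has rank $d$ when $B$ is invertible, and we obtain
$G,G'$ as before. Then $N'$ has rank $d$, so $P'-I$ is invertible. The known matrix
$R_\varnothing-J=M(P-I)^{-1}N$ gives $P'-I=G'(P-I)G$. Equality of the $F_T$ gives $P'_{jj}=(G'PG)_{jj}$ for all $j$.
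Comparing diagonals yields $G'G=I$, and hence $P'=G'PG$. \qed

\end{document}
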